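# On Ammunition Rationing in Discrete and in Poisson Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

You carry $n$ missiles and wish to survive a mission during which enemies appear at random. If you fire $j$ missiles at an enemy, all of them miss with probability $q^j$, and the enemy then kills you with a given positive probability. Conjecture B of the bomber problem says that a larger stock never makes you fire fewer missiles. For the discrete-time model, a computer search has produced 41 counterexamples. We prove that failure in this model is systematic. For every arrival probability in $(0,1)$ and every fixed horizon of five or more periods, the conjecture fails for all $q$ close enough to 1, and at a number of stock levels of order at least $1/(1-q)$. In the original model, with Poisson arrivals, we prove the conjecture for all $n$ and $q$, provided the expected number of enemies still to come is at most $1/10$. For such missions it is therefore true in continuous time and false in every discretization with five or more periods.

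Short title: Monotonicity in the Bomber Problem

Key Words: Optimal allocation, log-concavity, equidistribution

**1. Introduction and summary.** A defender holds $n$ indivisible units of ammunition and must survive a mission of known length. When $j$ units are fired at an enemy, all miss with probability $q^j$, $0<q<1$. The enemy then kills the defender with probability $v$, $0<v\le1$. So the encounter is survived with probability
$$a_j=1-vq^j .$$
Let $P(n,t)$ be the greatest attainable probability of surviving the remaining time $t$. If an enemy is present, and $t$ is the time left after this encounter, the corresponding probability is
$$H(n,t)=\max_{0\le j\le n}a_j\,P(n-j,t).\tag{1}$$
Any choice $K(n,t)$ of a maximizing $j$ is a *version* of the rationing function, and $n-K(n,t)$ is the *reserve*.

Arrivals have been modelled in two ways. Klinger and Brown (1968) used a Poisson process, whose rate we take to be one:
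$$P(n,t)=e^{-t}\Big\{1+\int_0^t e^sH(n,s)\,ds\Big\}.\tag{2}$$
Simons and Yao (1990) divided time into periods, each of which independently brings one enemy with probability $p$:
$$P(n,0)=1,\qquad P(n,t+1)=(1-p)P(n,t)+pH(n,t).\tag{3}$$
In either model, three properties suggest themselves:

(A) Less is fired when more time remains.

(B) $K(n,t)$ is nondecreasing in $n$.

(C) The reserve is nondecreasing in $n$.

Properties A and C are theorems; see Samuel (1970), Simons and Yao (1990) and the survey by Weber (2013). Conjecture B has been much harder. Shepp, Simons and Yao (1991) disproved its analog for an infinite horizon and a different objective. They suggested that a finite-horizon counterexample might need a large stock, a long horizon and a small $q$. Weber (2013) showed that B can fail when the assumptions of the model are slightly relaxed. Kamihigashi (2017) then disproved it for (3) itself, finding 41 counterexamples by exact computation over nearly a million parameter pairs.

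For (2), the conjecture is unsettled. With divisible ammunition, Bartroff, Goldstein and Samuel-Cahn (2010) verified it in the region where the whole stock is fired, and in a limiting sense as $t\to0$.

The computed examples leave two questions. Are they confined to exceptional parameter values? And does the failure persist as the periods shrink, and so pass to the Poisson model? We prove the following.

**Theorem 1.** *In the model* (3), *fix* $0<p<1$, $0<v\le1$, $t\ge5$ *and* $\varepsilon>0$. *There are constants* $c,C>0$ *and* $q_0<1$ *such that, for every* $q\in(q_0,1)$ *and every version of* $K$, *at least* $c/(1-q)$ *of the integers* $N\le C/(1-q)$ *satisfy*
$$K(N+1,t)<K(N,t)\quad\text{and}\quad H(N,t)>1-\varepsilon .$$
*For* $t=3$ *and* $t=4$, *the same holds for those* $q\in(q_0,1)$ *of the form* $p^{1/m}$, *with* $m$ *a positive integer.*

**Theorem 2.** *In the model* (2), *let* $0<q<1$, $0<v\le1$ *and* $0<t\le1/10$. *Then* $P(\cdot,t)$ *is strictly log-concave, and every version of* $K(n,t)$ *is nondecreasing in* $n$.

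Now take a Poisson mission of length $T\le1/10$, and approximate it by $t\ge5$ periods with $p=T/t$. However large $t$ is, the approximation violates B for all $q$ near 1. The mission itself satisfies B for every $q$. We do not settle the Poisson conjecture for longer missions.

The proofs rest on the following picture.

(a) When $q$ is near 1, the integer problem is a rounded form of the problem with divisible ammunition. Rounding changes $\log P$ by an amount of order $(1-q)^2$. This is also the order of the second differences of $\log P$, on which B depends.

(b) In discrete time, the rounding effect is governed by finitely many *phases*. These are the fractional parts of the ideal shots along the possible arrival histories.

(c) Suitable phases produce a tie between two optimal shots at each of the times at which the next enemy matters most. Ties remove the concavity of $\log H$, and averaging over the arrival time then makes $\log P$ locally convex.

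(d) The ideal shots approach linear functions of the stock at different exponential rates. This gives the phases enough independence for all the ties to occur together, approximately, at a positive proportion of stock levels.

(e) In Poisson time, we study when the ratio $P(n,t)/P(n-1,t)$ reaches a given level. For short missions, these passage times are separated by a definite lag as $n$ increases, and the lag is preserved by the dynamic programming recursion.

Section 2 proves Theorem 1, and also shows that the restriction $t\ge3$ is necessary. Section 3 proves Theorem 2. Section 4 gives a counterexample that can be checked with a calculator.

**2. Results for the discrete-time setting.** Put $\theta_j=a_j/a_{j-1}$ for $j\ge1$, with $\theta_1=\infty$ when $v=1$. These numbers decrease strictly to 1. For fixed $t$, put $r_n=P(n,t)/P(n-1,t)$. The first lemma applies to both models. Its first two parts are standard; compare Weber (2013) and Bartroff and Samuel-Cahn (2011).

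**Lemma 1.**

(i) *If* $r_n$ *is nonincreasing, the smallest version of* $K(\cdot,t)$ *is nondecreasing. If* $r_n$ *is strictly decreasing, every version is nondecreasing.*

(ii) *If* $r_n$ *is nonincreasing, then* $H(n,t)/H(n-1,t)$ *is the* $n$-*th largest of the numbers* $\theta_1,\theta_2,\dots,r_1,r_2,\dots$.

(iii) *If* $r_n<\theta_J<r_{n+1}$ *for some* $J$, *then* $n$ *is not an optimal reserve for any stock.*

**Proof.** For $j<j'$, the ratio $P(n-j',t)/P(n-j,t)$ is nondecreasing in $n$ under the first hypothesis of (i), and strictly increasing under the second. This gives (i).

Apart from a constant factor, $a_jP(n-j,t)$ is the product of the first $j$ of the $\theta$'s and the first $n-j$ of the $r$'s. It is maximized by taking the $n$ largest factors. (When $v=1$, we must have $j\ge1$, and $a_1$ goes into the constant.) This gives (ii).

For (iii), suppose it is optimal to fire $j$ and keep $n$. Comparison with firing $j+1$ gives $\theta_{j+1}\le r_n<\theta_J$, so $j\ge J$. But then $\theta_j<r_{n+1}$, and firing $j-1$ is strictly better. □

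For the rest of this section the model is (3). We include the shortest horizons for completeness.

**Proposition 1.** *For* $t\le2$, *the sequence* $P(\cdot,t)$ *is log-concave. Hence* B *holds for the smallest version of* $K$.

**Proof.** This is clear for $P(n,0)=1$ and $P(n,1)=1-pvq^n$. By Lemma 1(ii), $H(\cdot,1)$ is also log-concave. By (3), it remains to show that
$$X=2P(n,1)H(n,1)-P(n-1,1)H(n+1,1)-P(n+1,1)H(n-1,1)$$
is nonnegative. Put $b=pvq^n$ and $\chi=q+q^{-1}-2$. Then $H(n,1)=1-S_n+vb$, where $S_n=\min_j(vq^j+pvq^{n-j})$. Expansion gives $X=\Delta-b\Sigma+\chi b(1-v)$, with
$$\Delta=S_{n+1}+S_{n-1}-2S_n,\qquad \Sigma=q^{-1}S_{n+1}+qS_{n-1}-2S_n .$$
Each additional unit multiplies the larger of the two terms of $S$ by $q$. Let $A_1\ge A_2$ be the terms of $S_{n-1}$. If $qA_1\ge A_2$, then $\Delta=\chi qA_1$ and $\Sigma=\chi A_2$. Otherwise $\Delta=\Sigma=(1-q)(A_1-A_2)$. In both cases $0\le\Sigma\le\Delta$, so $X\ge0$. □

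We next describe the problem with divisible ammunition. Let $a(y)=1-ve^{-y}$, and define
$$\bar P_0=1,\qquad \bar H_s(x)=\max_{0\le y\le x}a(y)\bar P_s(x-y),\qquad \bar P_{s+1}=(1-p)\bar P_s+p\bar H_s .$$
For $s\ge1$, the function $\bar P_s$ is continuous, nondecreasing, and strictly between 0 and 1. Write $\alpha=\log a$, $f_s=\log\bar P_s$ and $g_s=\log\bar H_s$.

By a *series* we mean a function that, for large $x$, is a convergent power series in $e^{-x/M}$ for some positive integer $M$. Series may be differentiated term by term. If a function is the sum of a linear function and a series, its *rate* is the least $\kappa>0$ for which $e^{-\kappa x}$ has a nonzero coefficient. An affine function has rate $\infty$. Put
$$\kappa_s=1/(s^2-1),\qquad \kappa_1=\infty .$$

**Lemma 2.** *Let* $s\ge1$. *For large* $x$:

(i) $1-\bar P_s$ *and* $1-\bar H_s$ *are series. Their leading terms are positive multiples of* $e^{-x/s}$ *and* $e^{-x/(s+1)}$, *respectively.*

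(ii) *The solution* $Y_s(x)$ *of* $\alpha'(Y_s)=f_s'(x)$ *is* $x/s$ *plus a series. Its rate is* $1/\{s(s-1)\}$.

(iii) *The maximum defining* $\bar H_s(x)$ *is attained at a unique point* $y_s(x)$. *This is* $x/(s+1)$ *plus a series, and its rate is* $\kappa_s$. *With* $z_s=x-y_s$,
$$\alpha'(y_s)=f_s'(z_s)=g_s'(x).\tag{4}$$

**Proof.** We first treat everything except the rates. The assertion about $\bar P_s$ holds for $\bar P_1=1-pve^{-x}$. Assume it for some $s$. Then $f_s'>0>f_s''$ for large $x$, and
$$ve^{-Y_s}=\bar P_s'/(\bar P_s+\bar P_s').$$
So $Y_s$ is $x/s$ plus a series.

Since $\bar H_s(x)\ge a(x/2)\bar P_s(x/2)\to1$, both $y$ and $z=x-y$ tend to infinity at any maximizer. Hence $y=Y_s(z)$, and the equation $x=z+Y_s(z)$ has only one large solution. For suitable $M$, this equation expresses $e^{-sx/\{(s+1)M\}}$ as an analytic function of $e^{-z/M}$ with a simple zero at the origin. By the inverse function theorem, $z_s$ is $sx/(s+1)$ plus a series. Differentiation gives (4).

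Both $ve^{-y_s}$ and $1-\bar P_s(z_s)$ are series led by positive multiples of $e^{-x/(s+1)}$. The same follows for $1-\bar H_s$ and for $1-\bar P_{s+1}$, which completes the induction.

We turn to the rates. The equation $x=z+Y_s(z)$ shows that the rate of $y_s$ is $s/(s+1)$ times that of $Y_s$, so only (ii) needs checking. By (4), $\bar H_s'=ve^{-y_s}\bar P_s(z_s)$ and $\bar H_s+\bar H_s'=\bar P_s(z_s)$. Therefore
$$ve^{-Y_{s+1}}=\frac{(1-p)\bar P_s'(x)+pve^{-y_s}\bar P_s(z_s)}{(1-p)\{\bar P_s(x)+\bar P_s'(x)\}+p\bar P_s(z_s)} .\tag{5}$$
The functions $Y_1=x-\log p$ and $y_1=(x-\log p)/2$ are affine. With $\eta=ve^{-y_1}$, formula (5) gives
$$ve^{-Y_2}=\frac{(1-p)\eta^2/v+p\eta(1-\eta)}{1-p\eta}=p\eta\Big\{1+(1-p)\Big(\frac1{pv}-1\Big)\eta+O(\eta^2)\Big\}.$$
So $Y_2$ has rate $1/2$.

For $s\ge2$, both $\bar P_s(z_s)$ and the denominator of (5) are $1+O(e^{-x/(s+1)})$. Consequently, for some $A>0$,
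$$Y_{s+1}=y_s-\log p-(A+o(1))\,e^{-x/\{s(s+1)\}} .$$
Since $1/\{s(s+1)\}<\kappa_s$, the claim follows by induction. □

The ideal shots that matter are collected in vectors $\phi_s$. Let $\phi_1$ be empty, and put
$$\phi_{s+1}=(\phi_s,\ y_s,\ \phi_s\circ z_s).$$
Each component is a linear function plus a series, and
$$\text{every component of }\phi_{s+1}\text{ has rate at least }\kappa_s.\tag{6}$$
This follows by induction. Composing a component of $\phi_s$ with $z_s$ gives a rate of at least $\min\{\kappa_s,\ s\kappa_{s-1}/(s+1)\}=\kappa_s$.

Now put $L=-\log q$, so that $a_j=a(jL)$. The *phases* are the components of $\phi_s(x)/L$, taken modulo 1. To describe their effect, let $(\omega,\sigma,\omega')$ be variables modulo 1 corresponding to the three blocks of $\phi_{s+1}$. For large $x$ and real $D$, define $U_1(D;x)=\tfrac12f_1''(x)D^2$ and
$$V_s(D;x,\sigma,\omega')=\max_{E\in\mathbb Z-\sigma}\Big\{\tfrac12\alpha''(y_s)E^2+U_s(D-E;z_s,\omega')\Big\},\tag{7}$$
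$$\begin{aligned}U_{s+1}(D;x,\omega,\sigma,\omega')={}&w_sU_s(D;x,\omega)+(1-w_s)V_s(D;x,\sigma,\omega')\\&+\tfrac12w_s(1-w_s)(g_s'-f_s')^2D^2 .\end{aligned}\tag{8}$$
Here $w_s=(1-p)\bar P_s/\bar P_{s+1}$, and functions shown without an argument are evaluated at $x$.

Differentiation gives
$$\frac1{g_s''}=\frac1{\alpha''(y_s)}+\frac1{f_s''(z_s)},\qquad f_{s+1}''=w_sf_s''+(1-w_s)g_s''+w_s(1-w_s)(g_s'-f_s')^2 .$$
By induction, on letting $E$ range over all real numbers, we obtain $V_s\le\frac12g_s''D^2$ and $U_s\le\frac12f_s''D^2\le0$. Since $\alpha''<0$, the maximizing $E$ in (7) stays bounded when $x$ and $D$ stay in compact sets. It follows that $U_s$ and $V_s$ are continuous in all their arguments.

**Lemma 3.** *Let* $nL=x+DL$, *where* $D$ *is bounded and* $x$ *lies in a compact set sufficiently far to the right. Then, uniformly as* $L\to0$,
$$\log P(n,s)=f_s+LDf_s'+L^2U_s(D;x,\phi_s(x)/L)+o(L^2),\tag{9}$$
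$$\log H(n,s)=g_s+LDg_s'+L^2V_s(D;x,y_s/L,\phi_s(z_s)/L)+o(L^2).\tag{10}$$
*Moreover,* $K(n,s)=y_s(x)/L+O(1)$ *for every version of* $K$.

**Proof.** For $s=1$, (9) is Taylor's formula. Assume (9) for some $s$. Let $j=y_s/L+E$ be an integer, with $E$ bounded. Then $(n-j)L=z_s+(D-E)L$. Apply (9) at the point $z_s$, and use (4), to get
$$\log\{a_jP(n-j,s)\}=g_s+LDg_s'+L^2\Big\{\tfrac12\alpha''(y_s)E^2+U_s(D-E;z_s,\phi_s(z_s)/L)\Big\}+o(L^2).\tag{11}$$
In particular, $\log H(n,s)\ge g_s(nL)-O(L^2)$.

Allowing fractional shots can only help, so $P(m,s)\le\bar P_s(mL)$ for all $m$. Thus every optimal $j$ satisfies
$$\alpha(jL)+f_s(nL-jL)\ge g_s(nL)-O(L^2).$$
The function $y\mapsto\alpha(y)+f_s(nL-y)$ has a unique maximum, at which its second derivative is negative. By compactness, it is at most $g_s(nL)-c\{y-y_s(nL)\}^2$ on $[0,nL]$, with a uniform $c>0$. Hence $jL=y_s(x)+O(L)$, and maximizing (11) gives (10).

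Finally, when $A$ and $B$ are $O(L)$,
$$\log\{we^A+(1-w)e^B\}=wA+(1-w)B+\tfrac12w(1-w)(A-B)^2+O(L^3).$$
Applied to (3), this gives (9) for $s+1$. □

For a function of $D$, write $\delta V=V(1)+V(-1)-2V(0)$. We say that $V_s$ has a *tie* if, for $D=0$, the maximum in (7) is attained more than once.

**Lemma 4.** *Fix a large* $x$.

(i) *Always* $\delta V_s\ge\alpha''(y_s)$. *If* $V_s$ *has a tie, then* $\delta V_s\ge0$.

(ii) *On any straight line in the variables* $(\sigma,\omega')$ *along which* $\sigma$ *is not constant, there is a point at which* $V_s$ *has a tie.*

**Proof.** Let $E\le E'$ be maximizers for $D=0$, possibly equal. Use $E+1$ when $D=1$, and $E'-1$ when $D=-1$. The arguments of $U_s$ are unchanged, so
$$\delta V_s\ge\alpha''(y_s)(1+E-E').$$
Since $\alpha''<0$, this proves (i).

For (ii), regard $\sigma$ as a real parameter along the line. If there were no tie, the integer $E+\sigma$ at the maximizer would be locally constant, and hence constant. This is impossible, because $E$ is bounded and $\sigma$ is not. □

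We must now find out which phases actually occur. Fix $t\ge3$, let $\Phi=(\phi_t,Y_t)$, and let $d$ be its number of components. For $\kappa>0$, let $\mathbf e(\kappa)\in\mathbb R^d$ be the vector of coefficients of $e^{-\kappa x}$ in $\Phi$. Let $\mathcal S$ be the real linear span of these vectors.

**Lemma 5.** *Let* $I$ *be a compact interval of positive length, sufficiently far to the right. Let* $\nu_L$ *be the empirical distribution, on* $\mathbb R^d/\mathbb Z^d$, *of the points* $\Phi(nL)/L$ *with* $nL\in I$. *Every weak limit of* $\nu_L$, *as* $L\to0$, *is invariant under translation by* $\mathcal S$.

**Proof.** We use van der Corput's estimate (Graham and Kolesnik (1991), Theorem 2.2). Suppose a real $C^2$ function $h$ satisfies $0<\lambda\le|h''|\le A\lambda$ on an interval of length $N\ge1$. Then the sum of $e^{2\pi ih(n)}$ over the integers in the interval is $O(AN\lambda^{1/2}+\lambda^{-1/2})$.

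Let $k\in\mathbb Z^d$ not be orthogonal to $\mathcal S$. Then $\psi=k\cdot\Phi$ is analytic and not affine, so $\psi''$ has finitely many zeros in $I$. On a closed subinterval free of these zeros, apply the estimate to $h(n)=\psi(nL)/L$. The sum is $O(L^{-1/2})$, while the number of terms has order $L^{-1}$.

The omitted neighborhoods of the zeros can be arbitrarily short. So the $k$-th Fourier coefficient of any weak limit is zero. A measure whose Fourier coefficients vanish at all such $k$ is invariant under $\mathcal S$. □

We can now assemble these facts.

**Proof of Theorem 1.** By (8),
$$\delta U_{s+1}=w_s\,\delta U_s+(1-w_s)\,\delta V_s+w_s(1-w_s)(g_s'-f_s')^2 .$$
Suppose that $V_2,\dots,V_{t-1}$ all have ties. Lemma 4(i) then gives
$$\delta U_t\ge w_{t-1}(1-w_{t-1})(g_{t-1}'-f_{t-1}')^2+f_1''+\min(0,\delta V_1).\tag{12}$$
By Lemma 2, and since $w_{t-1}\to1-p$, the first term is asymptotic to a positive multiple of $e^{-2x/t}$. The second is $O(e^{-x})$. The third is at least $\alpha''(y_1)$, which is $O(e^{-x/2})$. So for $t\ge5$ the right side of (12) is positive for all large $x$. In this case let $\mathcal T$ be the whole torus $\mathbb R^d/\mathbb Z^d$.

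For $t=3$ or $4$, let $\mathcal T$ be the subset on which the first coordinate, the phase of $y_1$, equals $1/2$. There $V_1$ has a tie at $E=\pm\frac12$. The third term in (12) vanishes, and the right side is again positive for large $x$. If $q=p^{1/m}$, then $y_1(nL)/L=(n+m)/2$, so every second $n$ gives a point of $\mathcal T$.

In both cases $\mathcal T$ is compact. It is also invariant under $\mathcal S$, because $y_1$ is affine.

Fix a large $x_0$, and denote the last coordinate of the torus by $\zeta$. Let $\mathcal O$ be the open set of points at which, for $x=x_0$,
$$U_t(0)-U_t(-1)<\alpha''(Y_t)\,E<U_t(1)-U_t(0)\quad\text{for some }E\in\mathbb Z-\tfrac12-\zeta .\tag{13}$$

We claim that *every point of* $\mathcal T$ *can be moved into* $\mathcal O$ *by a translation in* $\mathcal S$. For $s=2,\dots,t-1$ in turn, translate in the direction $\mathbf e(\kappa_s)$. By Lemma 2(iii), this moves the phase of $y_s$, so Lemma 4(ii) lets us stop at a tie of $V_s$. By (6), the coordinates belonging to $\phi_s$ do not move. Since $V_1,\dots,V_{s-1}$ depend only on these coordinates, the earlier ties are kept.

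After these steps, (12) gives $\delta U_t>0$, so the interval in (13) is nonempty. By (6) and Lemma 2(ii), the direction $\mathbf e(1/\{t(t-1)\})$ moves $\zeta$ and nothing else. A last translation therefore achieves (13), proving the claim.

By compactness, there is an open set $\mathcal O'$, with closure in $\mathcal O$, such that finitely many of its $\mathcal S$-translates, say $M$, cover $\mathcal T$. Choose an interval $I\subset[x_0-1,x_0+1]$ around $x_0$, short enough that (13) holds with a uniform margin for all $x\in I$ and all points of $\mathcal O'$.

Let $\nu$ be a weak limit of $\nu_L$ along the permitted values of $q$. Then $\nu(\mathcal T)\ge\frac12$, and Lemma 5 gives $\nu(\mathcal O')\ge1/(2M)$. Since $\mathcal O'$ is open,
$$\liminf_{L\to0}\nu_L(\mathcal O')\ge1/(2M).\tag{14}$$

Take $x=nL\in I$ with $\Phi(x)/L\in\mathcal O'$. Choose $E$ as in (13), and let $J$ be the integer $Y_t(x)/L+\frac12+E$. Lemma 3 and Taylor's formula give
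$$\begin{aligned}\log r_n&=Lf_t'+L^2\{U_t(0)-U_t(-1)\}+o(L^2),\\ \log\theta_J&=Lf_t'+L^2\alpha''(Y_t)E+o(L^2),\\ \log r_{n+1}&=Lf_t'+L^2\{U_t(1)-U_t(0)\}+o(L^2).\end{aligned}$$
For small $L$, then, $r_n<\theta_J<r_{n+1}$. By Lemma 1(iii), $n$ is never an optimal reserve. By (14), the number of these excluded reserves is at least a positive constant times $1/L$.

Finally, since $x_0$ is large, there is a compact interval $I'$ on which Lemma 3 applies, on which $\bar H_t>1-\varepsilon$, and for which $z_t(I')$ contains $I$ in its interior. For $NL\in I'$,
$$N-K(N,t)=z_t(NL)/L+O(1).$$
So the reserve passes from below $I/L$ to above it in steps of bounded size. It must jump over every excluded value, and such a jump from $N$ to $N+1$ means that $K(N+1,t)<K(N,t)$. Each jump accounts for a bounded number of excluded values. Also, (10) gives $H(N,t)>1-\varepsilon$ for small $L$. Since $L\sim1-q$, the theorem follows. □

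**3. Results for the Poisson setting.** The model is now (2), and all times lie in $[0,1/10]$. Put
$$F_n(t)=e^tP(n,t),\qquad G_n(t)=e^tH(n,t),\qquad \beta=a_1-a_0=v(1-q).$$
Then $F_0=e^{a_0t}$, and
$$F_n(t)=1+\int_0^tG_n(s)\,ds,\qquad G_n=\max_{0\le j\le n}a_jF_{n-j}.\tag{15}$$
For $n\ge1$, write $d_n=F_n-F_{n-1}$ and $\rho_n=d_n/F_{n-1}=r_n-1$.

**Lemma 6.** *For* $n\ge1$, *the value* $j=0$ *may be omitted from* (15). *Moreover,*
$$0\le\rho_n(t)\le\beta t,\qquad a_n\le G_n\le F_n\le e^t .$$

**Proof.** Define the $F_n$ successively with $j=0$ omitted, and suppose the bound on $\rho_m$ holds for $1\le m\le n$. Then $a_0F_m\le a_1F_{m-1}$, so restoring $j=0$ does not change $G_m$.

Adding one unit to an optimal shot for $n$ shows that $G_{n+1}\ge G_n$. Removing one unit from an optimal shot $j\ge1$ for $n+1$ shows that
$$G_{n+1}-G_n\le(a_j-a_{j-1})F_{n+1-j}\le\beta F_n .$$
Since $F_n$ is nondecreasing in $t$, integration gives the bound on $\rho_{n+1}$.

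These functions therefore solve (15), whose solution is unique. The remaining inequalities follow from $1\le F_0\le\dots\le F_n$ and $a_j\le1$. □

For $\mu>0$, let $\tau_n(\mu)$ be the first time at which $\rho_n$ reaches $\mu$, or $\infty$ if this does not happen by time $1/10$. Put $\tau_n=0$ for $n\le0$. Monotonicity in time, the first assertion below, is the property behind Samuel's (1970) proof of A. The lag in the second assertion is what makes the induction work.

**Proposition 2.** *For every* $n\ge1$, *the function* $\rho_n$ *is strictly increasing, and*
$$\tau_n(\mu)\ge\tau_{n-1}(\mu)+\mu,\qquad\mu>0.\tag{16}$$

**Proof.** We have $\rho_1(t)=\beta\int_0^te^{-a_0s}\,ds$. So $\tau_1(\mu)\ge\mu/\beta\ge\mu$, which settles $n=1$.

Assume the proposition for $1,\dots,n$. Then $\rho_1\ge\dots\ge\rho_n$. By Lemma 6, $\theta_1$ exceeds every $1+\rho_i$, and $G_{n+1}$ involves only $F_0,\dots,F_n$. So the proof of Lemma 1(ii) applies for $m\le n+1$: the ratio $G_m/G_{m-1}$ is the $m$-th largest of
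$$\theta_1,\ \theta_2,\ \dots,\quad 1+\rho_1,\ \dots,\ 1+\rho_n .\tag{17}$$

In particular, $G_{n+1}/G_n$ exceeds 1 and is nondecreasing in time. By (15), $F_{n+1}/F_n$ is a weighted average of its past values and of the number 1, with positive weight on 1. Thus $F_{n+1}/F_n<G_{n+1}/G_n$, which says that $\rho_{n+1}'>0$.

Let $\tau(\mu)$ and $\tau^*(\mu)$ be the first times at which $G_n/G_{n-1}$ and $G_{n+1}/G_n$, respectively, are at least $1+\mu$. If exactly $k$ of the $\theta_j$ are at least $1+\mu$, then (17) gives $\tau=\tau_{n-k}(\mu)$ and $\tau^*=\tau_{n+1-k}(\mu)$. Both are infinite when $k=0$. Put
$$\mu_0=\theta_{n+1}-1=\beta q^n/a_n,\qquad\mu_1=(1+\beta)\mu_0 .$$
Since $\mu_1\le\mu_0/q\le\theta_n-1$, the induction hypothesis yields
$$\begin{array}{ll}\tau=\tau^*=0,&0<\mu\le\mu_0,\\ \tau=0,\quad\tau^*=\tau_1(\mu)\ge\mu/\beta,\qquad&\mu_0<\mu\le\mu_1,\\ \tau^*\ge\tau+\mu,&\mu>\mu_1 .\end{array}\tag{18}$$

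Now fix $\ell>0$ for which $T=\tau_{n+1}(\ell)$ is finite, and put $F=F_n(T)$. Then $d_{n+1}(T)=\ell F$ and $\ell\le\beta T$. It is enough to prove
$$d_n(T-\ell)\ge d_{n+1}(T).\tag{19}$$
Indeed, $F_{n-1}(T-\ell)\le F$, so (19) implies $\rho_n(T-\ell)\ge\ell$. This is (16) for $n+1$.

Let $Q=G_{n+1}(T)/G_n(T)-1$, so that $Q\ge\mu_0$.

Suppose first that $Q=\mu_0$. By (18), $\rho_1\le\mu_0$ on $[0,T]$. There $G_m=a_mF_0$ for $m\le n+1$, and so $d_m(s)=\beta q^{m-1}\int_0^sF_0$. Also,
$$\int_{T-\ell}^TF_0\le\ell F=\beta q^n\int_0^TF_0\le(1-q)\int_0^TF_0 .$$
Thus $\int_0^{T-\ell}F_0\ge q\int_0^TF_0$, which is (19).

Suppose next that $Q>\mu_0$. By (17), some $\rho_i(T)$ is at least $Q$, so $\mu_0<Q\le\beta T$. It follows that $1-a_n\le q^n\le Ta_n$. With $R=\max(Q,\mu_1)$, we therefore have
$$a_n\ge1/(1+T),\qquad Q\le R\le2T.\tag{20}$$
Define
$$B(\mu)=F_n(T-\ell)-F_n(\tau\wedge(T-\ell)),\qquad B^*(\mu)=F_n(T)-F_n(\tau^*\wedge T).$$
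Write $G_n-G_{n-1}=G_n(1-G_{n-1}/G_n)$ and $G_{n+1}-G_n=G_n(G_{n+1}/G_n-1)$. Integrating over time and applying Fubini's theorem gives
$$d_n(T-\ell)=\int_0^\infty\frac{B(\mu)}{(1+\mu)^2}\,d\mu,\qquad \ell F=d_{n+1}(T)=\int_0^QB^*(\mu)\,d\mu .\tag{21}$$

For $\mu\le R$ we have $\tau\le\tau^*\wedge T$. Since $a_n\le G_n\le F$ on $[0,T]$,
$$B-B^*\ge a_n(\tau^*\wedge T-\tau)-\ell F.\tag{22}$$
On $(\mu_0,\mu_1]$, (18) and $T\ge Q/\beta$ give
$$\tau^*\wedge T-\tau\ge\min(\mu,Q)/\beta\ge\mu Q/(\beta R).$$
The interval $(\mu_1,R]$ is empty unless $R=Q$, and on it $\tau^*\wedge T-\tau\ge\mu$. Moreover,
$$\frac{\mu_1^2-\mu_0^2}{2\beta}=\frac{2+\beta}{2(1+\beta)^2}\,\mu_1^2\ge\tfrac38\mu_1^2 .$$
Combining these facts,
$$\int_0^R(\tau^*\wedge T-\tau)\,d\mu\ge\frac QR\Big\{\frac{\mu_1^2-\mu_0^2}{2\beta}+\frac{R^2-\mu_1^2}2\Big\}\ge\tfrac38QR.\tag{23}$$

The function $B^*$ is nonincreasing, vanishes beyond $Q$, and is at most $e^T-1$. Chebyshev's integral inequality and (21) give
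$$\int_0^QB^*\{1-(1+\mu)^{-2}\}\,d\mu\le\int_0^Q2\mu B^*\,d\mu\le Q\,\ell F,\qquad \ell F\le Q(e^T-1).\tag{24}$$
From (20)–(24),
$$\begin{aligned}d_n(T-\ell)-d_{n+1}(T)&\ge\int_0^R\frac{B-B^*}{(1+\mu)^2}\,d\mu-Q\,\ell F\\&\ge\frac{3QR}{8(1+T)(1+2T)^2}-(R+Q)\,\ell F\\&\ge QR\Big\{\frac3{8(1+T)(1+2T)^2}-2(e^T-1)\Big\}.\end{aligned}$$
For $T\le1/10$, the first term in braces exceeds $.236$, and the second is less than $.211$. This proves (19). □

**Proof of Theorem 2.** Let $0<t\le1/10$ and $\mu=\rho_{n+1}(t)>0$. By (16), $\tau_n(\mu)\le t-\mu$. Since $\rho_n$ is strictly increasing, $\rho_n(t)>\rho_{n+1}(t)$. So $r_n$ is strictly decreasing, and Lemma 1(i) applies. □

**4. Numerical results and discussion.**

**4a. A counterexample with three periods.** The proof of Theorem 1 indicates where to look when $t=3$: take $q$ near 1, and let $p$ be a power of $q$. We choose
$$v=1,\qquad q=.99,\qquad p=q^3 .$$
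Then $P(n,1)=a_{n+3}$. For $n\ge3$, $H(n,1)$ is obtained by splitting $n+3$ as evenly as possible, and (3) gives
$$P(n,2)=a_la_{l'}-\gamma q^{l+l'},\qquad l+l'=n+9,\quad|l-l'|\le1,$$
where $\gamma=(q^{-3}-1)^2$. For $i=0,1$, it follows that
$$a_{J+1}P(2l-9+i,2)-a_JP(2l-8+i,2)=(1-q)\,W_i(l,J),$$
where
$$W_i(l,J)=(1-q^{l+i})(q^J-q^l)-\gamma q^{2l+i}.$$

One finds $W_0(56,55)>0>W_1(56,56)$. So, at $t=2$, we have $\theta_{56}>r_{104}\ge r_{105}>\theta_{57}$. By Proposition 1 and Lemma 1(ii), $H(n,2)=a_{56}P(n-56,2)$ for $n=159,160,161$. Hence
$$a_{59}P(159+i,3)-a_{58}P(160+i,3)=(1-q)\{(1-p)W_i(84,58)+pa_{56}W_i(56,58)\}.$$
Table 1 gives the two terms in braces.

| $i$ | $(1-p)W_i(84,58)$ | $pa_{56}W_i(56,58)$ | Sum |
|---|---|---|---|
| 0 | .00216865 | −.00216433 | $+4.3\times10^{-6}$ |
| 1 | .00218509 | −.00219003 | $-4.9\times10^{-6}$ |

TABLE 1

Thus firing 59 units is better than firing 58 when the stock is 218, and worse when it is 219. Equivalently, $r_{160}<\theta_{59}<r_{161}$ at $t=3$. By Lemma 1(iii), the reserve never equals 160. It starts at 0 and tends to infinity, since $H(N,3)\to1$ while $P(n,3)<1$ for each $n$. So it jumps over 160, and every version of $K(\cdot,3)$ decreases somewhere.

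**4b. What remains open.** Theorem 1 gives no numerical values for $q_0$ or $c$. Its proof asks for several near-ties at once, which may explain why computed counterexamples are rare. Its counterexamples are caused by rounding, so it does not bear on Conjecture B for divisible ammunition.

The constant $1/10$ in Theorem 2 comes from the last estimate in Proposition 2 and has not been optimized. The theorem applies to arbitrarily large stocks and to $q$ arbitrarily near 1, which is where each discretization fails. Failure in arbitrarily fine discretizations therefore does not by itself imply failure in the Poisson model. Whether B holds in that model for all $t$ remains open.
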